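\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{B_\sigma^\varphi}
\newcommand{\Nik}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title[Sharp embeddings of generalized Barron spaces]{On Sharp Sobolev Embeddings and Approximation Rates for Generalized Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The generalized Barron space $\B$ of Lu and Zhang is built from an activation function $\sigma$ and a norm function $\varphi$. They showed that it embeds into $W^{k,\infty}$ if the derivatives of $\sigma$ obey pointwise bounds in terms of $\varphi$. We replace this sufficient condition by two characterizations. For arbitrary $\sigma$ and $\varphi$, embeddings into Sobolev and Besov spaces are decided by the dilations $\sigma(R\,\cdot)/\varphi(R)$. Moreover, for $s>1/2$ and doubling $\varphi$, the space $\B$ embeds into the $L^2$-Nikol'skii space of order $s$ if and only if every representation can be reduced to $n$ of its neurons with error $O(n^{-1/2-(s-m)/d})$ in $W^{m,p}$. Here $(m,p)$ is any pair with $s-m>\max\{0,1/2-1/p\}$, and $p=\infty$ is allowed. The upper bound needs no doubling, has no logarithmic factor and does not increase the Barron norm. As applications, we determine the exact order of this error for the usual activation functions and sharpen the error bound for Tikhonov regularization.
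\end{abstract}

\maketitle

\section{Introduction}

Since the work of Barron \cite{Barron}, shallow neural networks
\[
f_n(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i),\qquad x\in\Omega:=(0,1)^d,
\]
have been studied through the function spaces formed by their infinite-width limits. Spectral Barron spaces correspond to trigonometric activations \cite{Barron,SXcos}. Barron and variation spaces correspond to $\relu^k$ and to Lipschitz activations \cite{EMW,HSSB,SX}. For each of these spaces one asks how smooth its elements are and how many neurons are needed to approximate them.

Lu and Zhang \cite{LZ} placed these constructions in one family. For a Borel function $\sigma$, a \emph{norm function} is a positive non-decreasing function $\varphi$ on $[0,\infty)$ with $|\sigma(t)|\le C\varphi(|t|)$. For a finite signed Radon measure $\rho$ on $\R^{d+1}$, put
\[
f_\rho(x):=\int\sigma(w\cdot x+b)\dd\rho(w,b),\qquad
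\|\rho\|_\varphi:=\int\varphi(\|w\|_1+|b|)\dd|\rho|(w,b).
\]
We call $\|\rho\|_\varphi$ the \emph{cost} of $\rho$. The generalized Barron space and its norm are
\[
\B:=\{f_\rho:\|\rho\|_\varphi<\infty\},\qquad
\|f\|_{\B}:=\inf\{\|\rho\|_\varphi: f_\rho=f\text{ a.e. in }\Omega\}.
\]
The main embedding theorem \cite[Theorem 2.3]{LZ} gives $\B\hookrightarrow W^{k,\infty}(\Omega)$ provided that $\sigma\in W^{k,1}_{\rm loc}$ and
\begin{equation}\label{eq_LZ}
|\sigma^{(l)}(t)|\le C\frac{\varphi(|t|)}{(1+|t|)^l}\quad(l\le k),\qquad
\frac{\varphi(t)}{(1+t)^k}\ \text{is non-decreasing}.
\end{equation}
Approximation is treated separately in \cite{LZ}, in spaces of nontrivial type, which excludes the uniform norm. A rate beyond the Monte Carlo rate is stated in \cite[Theorem 3.2]{LZ} under two further hypotheses: smooth dependence of the neurons on $(w,b)$, and a tail bound $R^{-\alpha}$ for the cost of $\rho$. Its exponent is less than $\frac12+\frac{\alpha}{d+1}$.

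Sharp results are available for special activations. For $\relu^k$, sharp embeddings were recently obtained in \cite{HT,LiWang}. The rate $n^{-\frac12-\frac{2k+1}{2d}}$ was proved in $L^2$ by Siegel and Xu \cite{SX}. Siegel \cite{Siegel} proved it in the uniform norm, together with the corresponding rates for derivatives, building on the theory of zonoids \cite{BLM,Mat96} and on \cite{MSX}. His theorem is the closest predecessor of our upper bound. The analogous discretization problem for real powers $|t|^\kappa$ is studied in \cite{LLW,YiLi}, and the trigonometric case in \cite{DT,SXcos}. For general kernels, Mhaskar \cite{Mhaskar} obtained uniform bounds with a logarithmic factor from smoothness in the parameter.

In this work we show that, for a general activation, the smoothness of $\B$ and its approximation rate determine each other. First, we give a necessary and sufficient condition for embedding into $W^{k,p}$ and into Besov spaces of order at least $1/p$, for every pair $(\sigma,\varphi)$ (Theorem \ref{thm_embed}). Second, we prove our main result, Theorem \ref{thm_main}. Let $\Nik^s$ be the $L^2$-Nikol'skii space, so that $H^s\hookrightarrow\Nik^s\hookrightarrow H^{s-\varepsilon}$. Let $E_n(X)$ be the worst error in $X$ made in reducing a representation of unit cost to $n$ of its neurons. If $s>1/2$, $s-m>\max\{0,\frac12-\frac1p\}$ and $\varphi$ is doubling, then
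\[
\B\hookrightarrow\Nik^s(\Omega)
\quad\Longleftrightarrow\quad
\B\hookrightarrow W^{m,p}(\Omega)\ \text{ and }\ E_n(W^{m,p})\lesssim n^{-\frac12-\frac{s-m}{d}}.
\]
The forward implication holds for every $\varphi$. In particular, \eqref{eq_LZ} alone yields the rate $n^{-1/2-(k-m)/d}$ in $W^{m,\infty}$ for all $m<k$. Third, we compute exact orders. For $\tanh$, the logistic function, softplus, GELU and SiLU with $\varphi(t)=(1+t)^\beta$, we find $E_n(L^p)\asymp n^{-\frac12-\frac{2\beta+1}{2d}}$ for all $1\le p\le\infty$. Finally, we improve the error bound for numerical differentiation in \cite[Theorem 3.4]{LZ}.

Several tools are borrowed. The upper bound uses the partial coloring method of Beck and Spencer \cite{Beck,Spencer}, Haussler's packing theorem \cite{Haussler}, Matou\v{s}ek's chaining argument \cite{Mat95}, and a reduction with unequal weights as in \cite{Siegel}. Our treatment of low frequencies is modeled on the small-ball estimates of Li and Linde \cite{LiLinde}. The lower bound uses determinants and volumes in the spirit of \cite{LSV,SX}, covariance eigenvalues as in \cite{WuLong}, and the Plancherel identity for ridgelets \cite{Candes}. Two observations make these tools apply to an arbitrary activation. Half a derivative in $L^2$ controls the quadratic variation of each dyadic piece of a ridge profile, and this is all that the packing theorem needs. In the other direction, dilating and translating a neuron spreads its energy at frequency $2^j$ over about $2^{jd}$ dimensions.

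Section \ref{se_embed} contains the embedding criterion and examples. Section \ref{se_rate} proves the direct and inverse estimates and applies them to regularization, and Section \ref{se_conclusion} lists what remains open. Two lemmas are proved in the appendices.

\section{Generalized Barron spaces and sharp Sobolev embedding}\label{se_embed}

This section reduces the embedding problem to one variable. Functions are real-valued, although Theorem \ref{thm_embed} and its proof hold unchanged for complex values. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $d,\sigma,\varphi$ and on the indices of the spaces.

\subsection{Normalized neurons and smoothness spaces}

\begin{definition}[Normalized neurons and dilations]
For $(w,b)\in\R^{d+1}$ and $R\ge1$, let
\[
u_{w,b}(x):=\frac{\sigma(w\cdot x+b)}{\varphi(\|w\|_1+|b|)},\qquad
\sigma_R(t):=\frac{\sigma(Rt)}{\varphi(R)}.
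\]
\end{definition}

These functions are uniformly bounded on $\Omega$ and on $(-1,1)$, respectively. Each $u_{w,b}$ lies in the unit ball of $\B$, and $f_\rho=\int u_{w,b}\dd\mu$ for a measure $\mu$ of total variation $\|\rho\|_\varphi$.

Let $s>0$ and $1\le p,q\le\infty$, and let $\omega_r(f,t)_p$ be the $L^p$ modulus of smoothness of an integer order $r>s$. On an interval, on $\R$ or on $\Omega$, the Besov space $\mathbf B^s_{p,q}$ has the norm
\[
\|f\|_{L^p}+|f|_{\mathbf B^s_{p,q}},\qquad
|f|_{\mathbf B^s_{p,q}}:=\|t^{-s}\omega_r(f,t)_p\|_{L^q((0,\infty),\,\mathrm dt/t)}.
\]
We write $\Nik^s:=\mathbf B^s_{2,\infty}$. The following facts are standard \cite{DL,Triebel}. Different $r>s$ give equivalent norms. Sobolev and Besov functions extend boundedly from an interval to $\R$. Their norm on an interval is controlled by their norms on finitely many open subintervals covering it.

Fix a real even Schwartz function $\psi_0$ with $\widehat\psi_0=1$ on $[-1,1]$ and $\widehat\psi_0=0$ outside $(-2,2)$. Put $\widehat\psi(\tau)=\widehat\psi_0(\tau)-\widehat\psi_0(2\tau)$ and $\psi_j=2^j\psi(2^j\,\cdot)$ for $j\ge1$. Then $g=\sum_{j\ge0}g*\psi_j$ for tempered $g$, and
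\begin{equation}\label{eq_LP}
\|(g*\psi_j)^{(l)}\|_{L^2(\R)}\le C_l\,2^{j(l-s)}\|g\|_{\Nik^s(\R)},\qquad j,l\ge0.
\end{equation}

\subsection{A necessary and sufficient condition}

\begin{theorem}[Sharp Sobolev embedding]\label{thm_embed}
Let $\varphi$ be a norm function for $\sigma$ and let $1\le p,q\le\infty$. Let $X=W^{k,p}$ with $k\ge1$, or $X=\mathbf B^s_{p,q}$ with $s>0$ and $s\ge1/p$. Then $\B\hookrightarrow X(\Omega)$ if and only if
\begin{equation}\label{eq_criterion}
\sup_{R\ge1}\|\sigma_R\|_{X(-1,1)}<\infty.
\end{equation}
In that case every normalized neuron can be written, almost everywhere in $\Omega$, as
\begin{equation}\label{eq_profile}
u_{w,b}(x)=g(\xi\cdot x),\qquad \|\xi\|_1\le1,\quad\|g\|_{X(\R)}\le C.
\end{equation}
\end{theorem}

\begin{proof}
Assume the embedding. The parameters $(Re_1,0)$, $(-Re_1,0)$ and $(\frac23Re_1,-\frac13R)$ all satisfy $\|w\|_1+|b|=R$. Their normalized neurons are $\sigma_R(x_1)$, $\sigma_R(-x_1)$ and $\sigma_R(\frac{2x_1-1}3)$. Hence the $X$-norms of $\sigma_R$ on $(0,1)$, $(-1,0)$ and $(-\frac13,\frac13)$ are bounded uniformly in $R$, and \eqref{eq_criterion} follows.

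Assume \eqref{eq_criterion}. If $w=0$, the neuron is a bounded constant, and \eqref{eq_profile} holds with $\xi=0$ and a smooth bump $g$. Otherwise let $R=\max\{1,\|w\|_1+|b|\}$ and $\xi=w/R$. Then
\[
u_{w,b}(x)=\frac{\varphi(R)}{\varphi(\|w\|_1+|b|)}\,\sigma_R(\xi\cdot x+b/R).
\]
The factor is at most $\varphi(1)/\varphi(0)$, and the argument lies in $(-1,1)$. Extending $\sigma_R|_{(-1,1)}$ to $\R$ and translating gives \eqref{eq_profile}.

For $\xi\ne0$, integration along a coordinate with $|\xi_i|=\|\xi\|_\infty$ gives
$\|F(\xi\cdot x)\|_{L^p(\Omega)}\le\|\xi\|_\infty^{-1/p}\|F\|_{L^p(\R)}$. Applied to derivatives and to differences, this yields
\begin{align}
\|\partial^\alpha[g(\xi\cdot x)]\|_{L^p(\Omega)}&\le\|\xi\|_\infty^{|\alpha|-1/p}\|g^{(|\alpha|)}\|_{L^p(\R)},\qquad|\alpha|\ge1,\label{eq_ridge}\\
|g(\xi\cdot x)|_{\mathbf B^s_{p,q}(\Omega)}&\le d^{s/2}\|\xi\|_\infty^{s-1/p}|g|_{\mathbf B^s_{p,q}(\R)}.\nonumber
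\end{align}
Both exponents of $\|\xi\|_\infty$ are nonnegative. The normalized neurons are also bounded in $L^p(\Omega)$, so they are bounded in $X(\Omega)$. Differences commute with the integral $f_\rho=\int u_{w,b}\dd\mu$, and so do weak derivatives, by Fubini's theorem. Minkowski's inequality now gives $\|f_\rho\|_{X(\Omega)}\lesssim\|\rho\|_\varphi$.
\end{proof}

\begin{remark}
For $X=W^{k,p}$, condition \eqref{eq_criterion} says that $\sigma\in W^{k,p}_{\rm loc}$ and
\[
R^{k-1/p}\|\sigma^{(k)}\|_{L^p(-R,R)}\lesssim\varphi(R),\qquad R\ge1.
\]
For $p=\infty$ this follows from \eqref{eq_LZ}, so Theorem \ref{thm_embed} contains \cite[Theorem 2.3]{LZ}. For $\sigma=\tanh$ it reads $\varphi(R)\gtrsim R^{k-1/p}$. Thus $B_{\tanh}^{1+t}$ embeds into $W^{2,1}$, and into no $W^{2,p}$ with $p>1$. In particular, the inclusion $B_\sigma^{1+t}\hookrightarrow W^{k,\infty}$ mentioned for smooth $\sigma$ after \cite[Theorem 2.3]{LZ} fails for $\tanh$ when $k\ge2$.
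\end{remark}

\subsection{Relation with conventional activation functions}

The scale $\Nik^s$ will turn out to govern approximation, so we evaluate the criterion there.

\begin{proposition}\label{prop_examples}
Let $\varphi(t)=(1+t)^\beta$ with $\beta>0$. Then $\B\hookrightarrow\Nik^{s_*}(\Omega)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\sigma$ is smooth and not a polynomial, there is an integer $0\le\ell\le\beta$ with $\sigma^{(i)}\in L^1(\R)$ for all $i>\ell$, and $s_*=\beta+\frac12$.
\item[(b)] $\sigma=\relu^\kappa$ with real $0<\kappa\le\beta$, and $s_*=\kappa+\frac12$.
\item[(c)] $\sigma$ is smooth, periodic and not constant, and $s_*=\beta>\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $r\ge\beta+1$ and let $h>0$. In case (a), we have $\Delta_h^i\sigma=\sigma^{(i)}*\mathbf 1_{[-h,0]}^{*i}$, so $\|\Delta_h^i\sigma\|_{L^2(\R)}\le h^{i-1/2}\|\sigma^{(i)}\|_{L^1}$ for $i>\ell$. Taking $i=\ell+1$ and $i=r$ gives
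\[
\|\Delta_h^r\sigma\|_{L^2(\R)}\lesssim\min\{h^{\ell+1/2},h^{r-1/2}\}\le h^{s_*}.
\]
In case (b), $\Delta_1^r\sigma\in L^2(\R)$, and homogeneity gives $\|\Delta_h^r\sigma\|_{L^2(\R)}=Ch^{s_*}$. In both cases $\|\Delta_h^r\sigma_R\|_{L^2(\R)}\lesssim R^{s_*-1/2-\beta}h^{s_*}\le h^{s_*}$. In case (c), $|\Delta_h^r\sigma_R|\lesssim R^{-\beta}\min\{1,(Rh)^r\}\le h^\beta$. Theorem \ref{thm_embed} applies in all three cases.
\end{proof}

Case (a) covers $\tanh$, $\arctan$, the logistic function and the Gaussian with $\ell=0$, and softplus, GELU and SiLU with $\ell=1$. Cases (b) and (c) are the settings of the extended and the spectral Barron spaces. We show in Proposition \ref{prop_exact} that $s_*$ cannot be increased.

\section{Approximation Rate, Inverse Estimate and Regularization}\label{se_rate}

We now characterize the embedding into $\Nik^s$ by approximation rates. Throughout this section $s>1/2$. An integer $m\ge0$ is called \emph{admissible} for $(s,p)$ if
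\begin{equation}\label{eq_admissible}
s-m>\max\{0,\tfrac12-\tfrac1p\}.
\end{equation}
This condition does not involve $d$.

\begin{definition}[Reduction error]
Suppose that $\B\hookrightarrow X$. Set
\[
E_n(X):=\sup_{0<\|\rho\|_\varphi\le1}\inf\Big\{\Big\|f_\rho-\sum_{i=1}^na_iu_{w_i,b_i}\Big\|_X: a_i\in\R,\ (w_i,b_i)\in\supp\rho\Big\}.
\]
Let $e_n(X)$ be the infimum of all $\varepsilon$ such that $2^n$ balls of radius $\varepsilon$ in $X$ cover the unit ball of $\B$.
\end{definition}

The requirement $(w_i,b_i)\in\supp\rho$ makes upper bounds stronger. An inverse theorem for arbitrary $\sigma$ needs some requirement of this kind. Indeed, for $d=1$ there is an analytic sigmoid for which networks with three unrestricted neurons are dense in $C[0,1]$ \cite{MP}. We return to unrestricted inner parameters in Remark \ref{rem_free}.

\subsection{Approximation Rates from the Embedding}

\begin{theorem}[Approximation rate]\label{thm_direct}
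Suppose that $\B\hookrightarrow\Nik^s(\Omega)$, and let $1\le p\le\infty$. Then $\B\hookrightarrow W^{m,p}(\Omega)$ for every admissible $m$. For every $\rho$ of finite cost and every $n\ge1$, there is a measure $\rho_n$, carried by at most $n$ points of $\supp\rho$, such that $\|\rho_n\|_\varphi\le\|\rho\|_\varphi$ and
\[
\|f_\rho-f_{\rho_n}\|_{W^{m,p}(\Omega)}\le Cn^{-\frac12-\frac{s-m}d}\|\rho\|_\varphi
\qquad\text{for all admissible }m.
\]
\end{theorem}

The proof needs two lemmas and a balancing result. For $h:\R\to\R$, define the quadratic variation by $\Var_2(h)^2:=\sup\sum_l|h(t_{l+1})-h(t_l)|^2$, where the supremum runs over finite increasing sequences.

\begin{lemma}\label{lem_cover}
Let $\xi_1,\dots,\xi_n\in\R^d$, and let $h_1,\dots,h_n$ satisfy $\Var_2(h_i)\le1$. For $0<\delta\le1$, the set $\{(h_i(\xi_i\cdot x))_{i\le n}:x\in\R^d\}$ is covered by $C_d\delta^{-2d}$ Euclidean balls of radius $\delta\sqrt n$.
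\end{lemma}

\begin{proof}
Let $F_i(t)\in[0,1]$ be the squared quadratic variation of $h_i$ on $(-\infty,t]$. It is non-decreasing, and $|h_i(t')-h_i(t)|^2\le F_i(t')-F_i(t)$ for $t<t'$. Let $\mathbb P$ be the uniform probability on $\{1,\dots,n\}\times[0,1]$, and put $S_x=\{(i,y):y<F_i(\xi_i\cdot x)\}$. Then
\[
\sum_i|h_i(\xi_i\cdot x)-h_i(\xi_i\cdot x')|^2\le n\,\mathbb P(S_x\triangle S_{x'}).
\]

The family $\{S_x\}$ has VC dimension at most $d$; compare \cite{MSX}. Indeed, suppose that it shatters $d+1$ points $(i_l,y_l)$, and take a nontrivial relation $\sum_lc_l\xi_{i_l}=0$. Choose $S_x$ containing exactly the points with $c_l>0$, and $S_{x'}$ containing exactly the others. By monotonicity, $\xi_{i_l}\cdot(x-x')$ is positive when $c_l>0$ and negative otherwise. Hence $\sum_lc_l\xi_{i_l}\cdot(x-x')>0$, a contradiction.

Haussler's theorem \cite[Corollary 1]{Haussler} states that, in a family of VC dimension at most $d$, any subfamily that is $\varepsilon$-separated for $\mathbb P(\cdot\triangle\cdot)$ has at most $C_d\varepsilon^{-d}$ members. A maximal $\delta^2$-separated subfamily gives the centers of the required balls.
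\end{proof}

The next lemma is the chaining argument of \cite{Mat95} in the form that we need. It is proved in Appendix \ref{app_chain}.

\begin{lemma}\label{lem_chain}
Let $A\subset\R^n$ lie in the ball of radius $\sqrt n$ about $0$. Assume that $A$ is covered by $K\delta^{-2d}$ balls of radius $\delta\sqrt n$ for every $0<\delta\le1$. Let $N\ge1$, and let $\mathcal G\subset\{-1,1\}^n$ satisfy $|\mathcal G|\ge2^{n-1}$. Then there is $S\subset\mathcal G$ with $|S|\ge2^ne^{-CN^d}$ and
\[
|(\epsilon-\epsilon')\cdot a|\le C\sqrt{n/N}\qquad(\epsilon,\epsilon'\in S,\ a\in A),
\]
where $C$ depends only on $d$ and $K$.
\end{lemma}

To connect these lemmas with $\Nik^s$, let $h\in H^1(\R)$ and $\delta>0$. On an interval $I$ of length at most $\delta$, the squared increment of $h$ is at most $\delta\int_I|h'|^2$. On a longer interval, $\sup_I|h|^2\le2\int_I(\delta^{-1}|h|^2+\delta|h'|^2)$. Summing over disjoint intervals gives
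\[
\|h\|_{L^\infty}^2+\Var_2(h)^2\le10\big(\delta^{-1}\|h\|_{L^2}^2+\delta\|h'\|_{L^2}^2\big).
\]
Now let $\|g\|_{\Nik^s(\R)}\le1$, $g_j=g*\psi_j$ and $\|\xi\|_1\le1$. Taking $\delta=2^{-j}$ and using \eqref{eq_LP} and \eqref{eq_ridge}, we obtain
\begin{align}
\|g_j^{(l)}\|_{L^\infty}+\Var_2(g_j^{(l)})&\lesssim2^{j(l+1/2-s)},&&l\ge0,\label{eq_var}\\
\|\partial^\alpha[g_j(\xi\cdot x)]\|_{L^2(\Omega)}&\lesssim2^{j(|\alpha|-s)},&&|\alpha|\ge1.\label{eq_L2}
\end{align}
For $p\ge2$, H\"older's inequality then gives
\begin{equation}\label{eq_level}
\|g_j(\xi\cdot x)\|_{W^{m,p}(\Omega)}\lesssim2^{j(1/2-s)}+2^{j(m-s+1/2-1/p)}.
\end{equation}
The right-hand side is summable in $j$ when $m$ is admissible. We always take the continuous representative of $g$.

\begin{proposition}[Balancing of ridge functions]\label{prop_balance}
Let $2\le p\le\infty$. For $i\le n$, let $\|g_i\|_{\Nik^s(\R)}\le1$, $\|\xi_i\|_1\le1$ and $c_i\in[0,1]$. There is $\chi\in\{-1,0,1\}^n$ with more than $n/4$ nonzero entries such that, for all admissible $m$,
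\[
\Big\|\sum_i\chi_ic_ig_i(\xi_i\cdot x)\Big\|_{W^{m,p}(\Omega)}\lesssim n^{\frac12-\frac{s-m}d},\qquad
\Big|\sum_i\chi_ic_i\Big|\lesssim n^{\frac12-\frac sd}.
\]
\end{proposition}

\begin{proof}
For bounded $n$ we may take $\chi\equiv1$, by \eqref{eq_level}. So let $n$ be large. Fix an integer $r>s$. Fix $\theta\in(0,\frac12)$ smaller than $s-\frac12$ and smaller than $s-m-\frac12+\frac1p$ for each admissible $m$. Let $N=2^J$, where the integer $J\ge0$ is chosen at the end; no constant below depends on $J$. Put
\[
v_{i,j}(x)=c_i\,(g_i*\psi_j)(\xi_i\cdot x),\qquad X_j(\epsilon)=\sum_i\epsilon_iv_{i,j},\qquad\epsilon\in\{-1,1\}^n.
\]

\emph{Step 1: a large set of signs.} For uniform random signs and $1\le|\alpha|\le r$, \eqref{eq_L2} gives $\E\|\partial^\alpha X_j\|_{L^2}^2\lesssim n4^{j(|\alpha|-s)}$. Apply Markov's inequality to $\sum_{j,\alpha}4^{-\theta|j-J|-j(|\alpha|-s)}\|\partial^\alpha X_j\|_{L^2}^2$. We obtain a set $\mathcal G$ of at least $2^{n-1}$ sign vectors on which
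\begin{equation}\label{eq_good}
\|\partial^\alpha X_j\|_{L^2}\lesssim\sqrt n\,2^{j(|\alpha|-s)+\theta|j-J|}\qquad(j\ge0,\ 1\le|\alpha|\le r).
\end{equation}

For $j\ge0$ and $0\le|\alpha|\le r$, let
\[
A_{j,\alpha}=\big\{c\,2^{-j(|\alpha|+1/2-s)}(\partial^\alpha v_{i,j}(x))_{i\le n}:x\in\Omega\big\}.
\]
By \eqref{eq_var}, for a small constant $c>0$ these sets lie in the ball of radius $\sqrt n$ and Lemma \ref{lem_cover} applies to them. Let $A=\bigcup_{j,\alpha}2^{-\theta|j-J|}A_{j,\alpha}$. All pieces with $2^{-\theta|j-J|}\le\delta$ lie in one ball of radius $\delta\sqrt n$. Each other piece is covered by $C(2^{\theta|j-J|}\delta)^{-2d}$ such balls. These numbers sum to $O(\delta^{-2d})$, so Lemma \ref{lem_chain} applies to $A$. It gives $S\subset\mathcal G$ with $|S|\ge2^ne^{-CN^d}$ such that, for $\epsilon,\epsilon'\in S$ and $Y_j=X_j(\epsilon)-X_j(\epsilon')$,
\begin{equation}\label{eq_sup}
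\|\partial^\alpha Y_j\|_{L^\infty}\lesssim\sqrt n\,2^{j(|\alpha|-s)+(j-J)/2+\theta|j-J|}\qquad(j\ge0,\ |\alpha|\le r).
\end{equation}

\emph{Step 2: high frequencies.} Let $m$ be admissible and $j>J$. For $1\le|\alpha|\le m$, H\"older's inequality with \eqref{eq_good} and \eqref{eq_sup} gives
\[
\|\partial^\alpha Y_j\|_{L^p}\lesssim\sqrt n\,2^{j(|\alpha|-s)+(j-J)(1/2-1/p+\theta)}.
\]
For $\alpha=0$ we use \eqref{eq_sup} itself. By the choice of $\theta$, these bounds decay geometrically in $j$, and therefore
\begin{equation}\label{eq_high}
\Big\|\sum_{j>J}Y_j\Big\|_{W^{m,p}}\lesssim\sqrt n\,N^{m-s}.
\end{equation}

\emph{Step 3: low frequencies.} Since $\theta<\frac12$ and $r>s$, \eqref{eq_sup} shows that the set $\{\sum_{j\le J}X_j(\epsilon):\epsilon\in S\}$ has diameter $O(\sqrt nN^{r-s})$ in $C^r(\overline\Omega)$. The unit ball of $C^r(\overline\Omega)$ is covered by $e^{CN^d}$ balls of radius $N^{-r}$ in the uniform norm \cite{KT}. Also, $\sum_i\epsilon_ic_i$ lies in $[-n,n]$, which is covered by $3n^{1/2+s/d}$ intervals of length $n^{1/2-s/d}$. The pigeonhole principle gives $S'\subset S$ with
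\[
|S'|\ge\tfrac13\,n^{-1/2-s/d}\,2^ne^{-C_1N^d}
\]
such that, for $\epsilon,\epsilon'\in S'$,
\[
\Big\|\sum_{j\le J}Y_j\Big\|_{L^\infty}\lesssim\sqrt nN^{-s},\qquad
\Big|\sum_i(\epsilon_i-\epsilon_i')c_i\Big|\le n^{\frac12-\frac sd}.
\]
The interpolation inequality $\|Y\|_{C^m}\lesssim\|Y\|_{L^\infty}^{1-m/r}\|Y\|_{C^r}^{m/r}$ now yields
\begin{equation}\label{eq_low}
\Big\|\sum_{j\le J}Y_j\Big\|_{C^m(\overline\Omega)}\lesssim\sqrt n\,N^{m-s}.
\end{equation}

\emph{Step 4: choice of the signs.} Take the largest $J$ with $C_1N^d\le n/16$. Then $N\asymp n^{1/d}$, and $|S'|>2^ne^{-n/8}$ for large $n$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Hence some $\epsilon,\epsilon'\in S'$ differ in more than $n/4$ entries. By \eqref{eq_high} and \eqref{eq_low}, the vector $\chi=(\epsilon-\epsilon')/2$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_direct}]
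The case $p<2$ follows from $p=2$, so let $p\ge2$. Normalize $\|\rho\|_\varphi=1$, let $\bar m$ be the largest admissible integer, and put $\mathbb D=\{\pm u_{w,b}:(w,b)\in\supp\rho\}$.

By \eqref{eq_profile} and \eqref{eq_level}, $\mathbb D$ is bounded in $W^{\bar m,p}$ by a constant independent of $\rho$. It is also totally bounded there: the tails of the series $\sum_jg_j(\xi\cdot x)$ are uniformly small, and each partial sum ranges over a bounded subset of $C^{\bar m+1}(\overline\Omega)$. The closed convex hull of $\mathbb D$ in $W^{\bar m,p}$ is therefore compact, and so it is closed in $L^1$. It contains $f_\rho$, which is the mean of a probability measure on $\mathbb D$. This proves the embedding. It also shows that we need only treat finite convex combinations
\[
f=\sum_{i=1}^\nu a_iv_i,\qquad v_i\in\mathbb D,\quad a_i>0,\quad\sum_ia_i=1,\quad\nu>n.
\]

The $\lceil\nu/2\rceil$ smallest weights are at most $2/\nu$. Apply Proposition \ref{prop_balance} to these terms, with $c_i=\nu a_i/2$ and with the profiles from \eqref{eq_profile} divided by a constant. Put $\chi_i=0$ for the other terms. After replacing $\chi$ by $-\chi$ if necessary, at least $\nu/16$ entries equal $-1$. Let
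\[
\tilde f=\sum_i(1+\chi_i)a_iv_i,\qquad\Lambda=\sum_i(1+\chi_i)a_i.
\]
Then $\Lambda>0$, $|\Lambda-1|\lesssim\nu^{-1/2-s/d}$, and $\tilde f/\Lambda$ is a convex combination of at most $15\nu/16$ elements of $\mathbb D$. For every admissible $m$,
\[
\|f-\tilde f/\Lambda\|_{W^{m,p}}\le\|f-\tilde f\|_{W^{m,p}}+|\Lambda-1|\,\|\tilde f/\Lambda\|_{W^{m,p}}\lesssim\nu^{-\frac12-\frac{s-m}d}.
\]
Repeat this step until at most $n$ terms remain. The values of $\nu$ that occur exceed $n$ and decrease geometrically, so the errors sum to $O(n^{-1/2-(s-m)/d})$. The final convex combination has cost at most one.
\end{proof}

\subsection{Inverse Estimate and Characterization of the Embedding}

We call $\varphi$ \emph{doubling} if $\varphi(2t)\lesssim\varphi(t)$ for $t\ge1$. There is then $\gamma\ge0$ with $\varphi(\lambda R)\lesssim\lambda^\gamma\varphi(R)$ for $\lambda,R\ge1$. In particular, $|\sigma_R(t)|\lesssim(1+|t|)^\gamma$ on $\R$, uniformly in $R$. Put
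\[
\eta(t)=(1+|t|)^{-2\gamma-2},\qquad\|F\|_\eta^2=\int_\R|F|^2\eta\dd t,\qquad
\Theta_j=\sup_{R\ge1}\|\sigma_R*\psi_j\|_\eta.
\]
Translation by $y$ has norm at most $(1+|y|)^{\gamma+1}$ for $\|\cdot\|_\eta$. Hence, for a fixed Schwartz function $k$, convolution with $2^jk(2^j\,\cdot)$ is bounded uniformly in $j\ge0$. It follows that $\Theta_j\lesssim1$.

The following lemma bounds both errors from below by the eigenvalues of a random neuron. Its proof is in Appendix \ref{app_det}.

\begin{lemma}\label{lem_det}
Suppose that $\B\hookrightarrow W^{m,1}(\Omega)$. Divide $\Omega$ into $M=L^d$ equal cubes, and let $P$ be the operator of averaging on each cube. Let $u$ be a normalized neuron with random parameters, and put $y=P\partial_1^mu$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\E[y\otimes y]$ on the range of $P$ in $L^2(\Omega)$. If $2\le2n\le M$, then
\[
\sqrt{\lambda_{2n}}\le C(M/n)^{3/2}\min\{E_n(W^{m,1}),e_n(W^{m,1})\}
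\]
with an absolute constant $C$.
\end{lemma}

Here $(w,b)\mapsto\partial_1^mu_{w,b}$ is a Borel map into the separable space $L^1(\Omega)$, because its pairings with test functions are Borel.

\begin{theorem}[Inverse estimate]\label{thm_inverse}
Let $\varphi$ be doubling, and suppose that $\B\hookrightarrow W^{m,1}(\Omega)$ for an integer $m\ge0$. There are $c,c_0>0$ such that
\[
\min\{E_n(W^{m,1}),e_n(W^{m,1})\}\ge c\,2^{j(m-d/2)}\Theta_j
\qquad\text{whenever }j\ge1,\ 1\le n\le c_02^{jd}.
\]
\end{theorem}

\begin{proof}
Write $\mathcal E_n$ for the minimum on the left. Fix $R\ge1$, and put $U=\sigma_R*\psi_j$ and $G=U^{(m)}$. The spectrum of $U$ lies in $2^{j-1}\le|\tau|\le2^{j+1}$. On such functions each multiplier $(i2^{-j}\tau)^l$, $l\in\mathbb Z$, acts as convolution with $2^jk_l(2^j\,\cdot)$ for a Schwartz function $k_l$. Consequently
\begin{equation}\label{eq_bern}
\|U^{(l)}\|_\eta\asymp2^{jl}\|U\|_\eta\qquad(l\ge0).
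\end{equation}
For the same reason, $G=2^{-jd}F^{(d)}$ for a smooth function $F$ with $\|F^{(l)}\|_\eta\lesssim2^{jl}\|G\|_\eta$ for $0\le l\le d$.

For a family $z=(z_{w,b})$ of functions on $\Omega$, set
\[
\tn z^2=\int_{\|w\|_1\le1}\int_\R\|z_{w,b}\|_{L^2(\Omega)}^2\,\eta(b)\dd b\dd w.
\]
We consider the family $v_{w,b}(x)=\partial_1^m[U(w\cdot x+b)]=w_1^mG(w\cdot x+b)$. Since $|w\cdot x|\le1$, we have $\eta(b)\asymp\eta(w\cdot x+b)$. With $P$ as in Lemma \ref{lem_det}, Poincar\'e's inequality and \eqref{eq_bern} give
\begin{equation}\label{eq_v1}
\tn v\asymp\|G\|_\eta,\qquad\tn{v-Pv}\lesssim2^jL^{-1}\|G\|_\eta.
\end{equation}

\emph{Step 1: no direction carries much of $v$.} We claim that, for $\|\phi\|_{L^2(\Omega)}=1$,
\begin{equation}\label{eq_spread}
\int_{\|w\|_1\le1}\int_\R|\langle v_{w,b},\phi\rangle|^2\eta(b)\dd b\dd w\lesssim2^{-jd}\|G\|_\eta^2.
\end{equation}
Extend $\phi$ by zero. Take $\zeta\in C_c^\infty(-3,3)$ with $\zeta=1$ on $[-2,2]$, and put $F_l=\zeta(\cdot-l)F$ for $l\in\mathbb Z$. If $|b-l|\le\frac12$, then $v_{w,b}(x)=2^{-jd}w_1^mF_l^{(d)}(w\cdot x+b)$ on $\Omega$. Plancherel's theorem, first in $b$ and then in $w$, gives
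\begin{align*}
\int_{\R^d}\int_\R\Big|\int F_l^{(d)}(w\cdot x+b)\phi(x)\dd x\Big|^2\dd b\dd w
&=C\int_\R|\tau|^{2d}|\widehat F_l(\tau)|^2\int_{\R^d}|\widehat\phi(-\tau w)|^2\dd w\dd\tau\\
&=C'\int_\R|\tau|^d|\widehat F_l(\tau)|^2\dd\tau
\lesssim\|F_l\|_{L^2}\|F_l^{(d)}\|_{L^2}.
\end{align*}
By the Cauchy--Schwarz inequality and the Leibniz rule,
\[
\sum_l\eta(l)\|F_l\|_{L^2}\|F_l^{(d)}\|_{L^2}\lesssim\|F\|_\eta\sum_{i\le d}\|F^{(i)}\|_\eta\lesssim2^{jd}\|G\|_\eta^2.
\]
Multiplying by $2^{-2jd}$ proves \eqref{eq_spread}. Summing over an orthonormal basis, we see that every orthogonal projection $Q$ of rank $2n$ satisfies
\begin{equation}\label{eq_v2}
\tn{Qv}\lesssim(n2^{-jd})^{1/2}\|G\|_\eta.
\end{equation}

\emph{Step 2: the choice of $Q$.} Apply Lemma \ref{lem_det} to $u=u_{Rw,Rb}$, where $(w,b)$ has density proportional to $(1+|b|)^{-2}$ on $\{\|w\|_1\le1\}\times\R$. Let $Q$ project onto the first $2n$ eigenvectors. Then $Q=QP$, and $P-Q$ is bounded from $L^1$ to $L^2$. Put $z_{w,b}=\partial_1^m[\sigma_R(w\cdot x+b)]$. By doubling, $z_{w,b}$ equals $\partial_1^mu_{Rw,Rb}$ times a factor of size $O((1+|b|)^\gamma)$. Moreover, $v_{w,b}=\int\psi_j(t)z_{w,b-t}\dd t$ in $L^1(\Omega)$. Minkowski's inequality and the bound for translations give
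\begin{equation}\label{eq_v3}
\begin{aligned}
\tn{(P-Q)v}^2&\lesssim\tn{(P-Q)z}^2\lesssim\E\|(P-Q)\partial_1^mu\|_{L^2}^2\\
&=\sum_{l>2n}\lambda_l\lesssim M(M/n)^3\mathcal E_n^2.
\end{aligned}
\end{equation}

\emph{Step 3: conclusion.} Write $v=(v-Pv)+Qv+(P-Q)v$. By \eqref{eq_v1}, \eqref{eq_v2} and \eqref{eq_v3},
\[
\|G\|_\eta\le C\big(2^jL^{-1}+(n2^{-jd})^{1/2}\big)\|G\|_\eta+CM^{1/2}(M/n)^{3/2}\mathcal E_n.
\]
Take $L=L_02^j$ and $n=\lfloor c_02^{jd}\rfloor\ge1$. Here the integer $L_0$ is so large, and $c_0\le\frac12$ is so small, that the first term is at most $\frac12\|G\|_\eta$. Then $2n\le M\lesssim n$, and we obtain $2^{jm}\|U\|_\eta\lesssim\|G\|_\eta\lesssim2^{jd/2}\mathcal E_n$. The supremum over $R$ gives the assertion for this $n$. Smaller $n$ follow because $\mathcal E_n$ is non-increasing.
\end{proof}

Combining the direct and the inverse estimate, we arrive at the main result.

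\begin{theorem}[Characterization of the embedding]\label{thm_main}
Let $\sigma:\R\to\R$ be a Borel function with norm function $\varphi$. Let $s>1/2$ and $1\le p\le\infty$, and let the integer $m\ge0$ satisfy \eqref{eq_admissible}. Consider the following statements.
\begin{enumerate}
\item[(i)] $\B\hookrightarrow\Nik^s(\Omega)$.
\item[(ii)] $\|\sigma(R\,\cdot)\|_{\Nik^s(-1,1)}\lesssim\varphi(R)$ for $R\ge1$.
\item[(iii)] $\B\hookrightarrow W^{m,p}(\Omega)$ and $E_n(W^{m,p})\lesssim n^{-\frac12-\frac{s-m}d}$ for $n\ge1$.
\end{enumerate}
Then (i) and (ii) are equivalent and imply (iii). If $\varphi$ is doubling, all three are equivalent.
\end{theorem}

\begin{proof}
By Theorems \ref{thm_embed} and \ref{thm_direct}, it remains to deduce (ii) from (iii). Since $E_n(W^{m,1})\lesssim E_n(W^{m,p})$, Theorem \ref{thm_inverse} with $n=\lfloor c_02^{jd}\rfloor$ gives $\Theta_j\lesssim2^{-js}$ for large $j$. The same holds for the remaining $j$, because $\Theta_j\lesssim1$.

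Fix an integer $r>s$ and put $U_j=\sigma_R*\psi_j$. Then $\|U_j^{(r)}\|_\eta\lesssim2^{j(r-s)}$, by \eqref{eq_bern} for $j\ge1$ and by the growth bound on $\sigma_R$ for $j=0$. The series $\sum_jU_j$ converges to $\sigma_R$ in $L^2(-1,1)$. On that interval,
\[
\omega_r(\sigma_R,t)_2\lesssim\sum_{j\ge0}2^{-js}\min\{1,(2^jt)^r\}\lesssim t^s
\]
uniformly in $R$, which is (ii).
\end{proof}

\begin{remark}
The range \eqref{eq_admissible} cannot be enlarged. Outside it there is a compactly supported $\sigma\in\Nik^s(\R)\setminus W^{m,p}(\R)$, by the sharpness of the one-dimensional embeddings. With $\varphi(t)=(1+t)^s$, statement (ii) holds, whereas the embedding in (iii) fails by Theorem \ref{thm_embed}.

For $\relu^k$ we have $s=k+\frac12$, and Theorem \ref{thm_direct} recovers the rates of \cite{Siegel} for $m<k$. The endpoint $(m,p)=(k,\infty)$, which is also proved in \cite{Siegel}, lies outside \eqref{eq_admissible}.
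\end{remark}

\subsection{Exact Rates for Conventional Activation Functions}

Theorem \ref{thm_inverse} applies to each $n$ separately, and so it gives two-sided estimates.

\begin{proposition}\label{prop_exact}
If $\varphi$ is doubling and $\sigma$ is not almost everywhere equal to a polynomial, then
\begin{equation}\label{eq_universal}
\min\{E_n(L^1),e_n(L^1)\}\gtrsim\frac{n^{-\frac12-\frac1{2d}}}{\varphi(n^{1/d})}.
\end{equation}
In each case of Proposition \ref{prop_examples}, for $1\le p\le\infty$ and $m$ admissible for $(s_*,p)$,
\[
E_n(W^{m,p})\asymp n^{-\frac12-\frac{s_*-m}d},\qquad e_n(W^{m,p})\gtrsim n^{-\frac12-\frac{s_*-m}d},
\]
and $\B$ does not embed into $\Nik^s(\Omega)$ for any $s>s_*$.
\end{proposition}

\begin{proof}
Since $\sigma$ is tempered and not a polynomial, $\supp\widehat\sigma$ contains some $\tau_0\ne0$. Put $\vartheta=1/|\tau_0|$. As $\widehat\psi(\pm1)=1$, the smooth function $\Psi(t)=\int\sigma(t-\vartheta y)\psi(y)\dd y$ is not identically zero. For large $j$ and $R=\vartheta2^j$ we have
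\[
\sigma_R*\psi_j=\Psi(R\,\cdot)/\varphi(R),\qquad\|\Psi(R\,\cdot)\|_{L^2(-1,1)}\gtrsim R^{-1/2}.
\]
Hence $\Theta_j\gtrsim2^{-j/2}/\varphi(2^j)$. Theorem \ref{thm_inverse}, with $2^j$ comparable to a large multiple of $n^{1/d}$, gives \eqref{eq_universal}.

In case (a) this bound reads $\Theta_j\gtrsim2^{-js_*}$. In case (b), homogeneity gives $\sigma*\psi_j=R^{-\kappa}\Psi(R\,\cdot)$, and testing $\Theta_j$ with $\sigma_1$ gives $\Theta_j\gtrsim2^{-js_*}$. In case (c), $\Psi$ is periodic, so $\|\Psi(R\,\cdot)\|_{L^2(-1,1)}\gtrsim1$, and again $\Theta_j\gtrsim2^{-js_*}$. The lower bounds now follow from Theorem \ref{thm_inverse} and the upper bound from Theorem \ref{thm_direct}. An embedding with $s>s_*$ would contradict the lower bound, by Theorem \ref{thm_direct}.
\end{proof}

Thus the activations in case (a) attain the lower bound \eqref{eq_universal}, which holds for every non-polynomial activation with the same norm function.

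\begin{remark}\label{rem_free}
For the usual activations, unrestricted inner parameters gain at most a logarithmic factor, as long as the cost grows polynomially. Consider cases (b) and (c) and the activations named after Proposition \ref{prop_examples}. Each of them is bounded, or differs by a bounded function from $\relu^\kappa$ for some $\kappa\le\beta$.

A normalized neuron with $\|w\|_1+|b|\ge C\varepsilon^{-1/\beta}$ is therefore uniformly $\varepsilon$-close to $0$, or to $c\,\relu^\kappa(w'\cdot x+b')$ with $c\in[0,1]$ and $\|w'\|_1+|b'|=1$. The other neurons depend H\"older continuously on $(w,b)$, with constants polynomial in $1/\varepsilon$. So the normalized neurons have an $\varepsilon$-net of size $O(\varepsilon^{-C})$.

For fixed $A,K>0$, it follows that the networks with $n\ge2$ arbitrary neurons and cost at most $n^A$ have an $n^{-K}$-net of size $2^{Cn\log n}$. If they approximate the unit ball of $\B$ in $L^1$ with error $\varepsilon_n$, then $e_{\lceil Cn\log n\rceil}(L^1)\le\varepsilon_n+n^{-K}$. Taking $K>\frac12+\frac{s_*}d$ gives $\varepsilon_n\gtrsim(n\log n)^{-1/2-s_*/d}$ for large $n$.
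\end{remark}

\subsection{Tikhonov Regularization and Improved Error Bounds}

Theorem \ref{thm_direct} does not increase the cost, so it can be inserted into the regularization argument of \cite{LiLu,LZ}. Let $f\in\B$ and $\|f-f^\delta\|_{L^2(\Omega)}\le\delta$. For measures with at most $n$ atoms, consider
\[
J_\lambda(\rho)=\|f_\rho-f^\delta\|_{L^2(\Omega)}^2+\lambda\|\rho\|_\varphi^2.
\]

\begin{proposition}
Suppose that $\B\hookrightarrow\Nik^s(\Omega)$, and let $\sqrt\lambda=\delta+n^{-1/2-s/d}$. If $\hat\rho$ has at most $n$ atoms and $J_\lambda(\hat\rho)\le\inf J_\lambda+\lambda$, then for integers $0\le m<s$,
\[
\|f-f_{\hat\rho}\|_{H^m(\Omega)}\le C\big(1+\|f\|_{\B}\big)\big(\delta+n^{-\frac12-\frac sd}\big)^{1-\frac ms}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda=1+\|f\|_{\B}$. Apply Theorem \ref{thm_direct} to a representation of $f$ of cost at most $\Lambda$. This gives $J_\lambda(\hat\rho)\lesssim\Lambda^2\lambda$, so $\|\hat\rho\|_\varphi\lesssim\Lambda$. Hence $h=f-f_{\hat\rho}$ satisfies $\|h\|_{L^2}\lesssim\Lambda\sqrt\lambda$ and $\|h\|_{\Nik^s}\lesssim\Lambda$. The interpolation inequality $\|h\|_{H^m}\lesssim\|h\|_{L^2}^{1-m/s}\|h\|_{\Nik^s}^{m/s}$, valid for $m<s$ \cite{Triebel}, finishes the proof.
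\end{proof}

For $\sigma=\tanh$ and $\varphi(t)=1+t$, \cite[Theorem 3.4]{LZ} applies with $k=1$ and shows only that the error of the gradient stays bounded. Here $s=3/2$, and that error is $O((\delta+n^{-1/2-3/(2d)})^{1/3})$.

\section{Conclusion}\label{se_conclusion}

We have characterized the Sobolev and Besov embeddings of $\B$ by the dilations of the activation function. For doubling norm functions, the embedding into $\Nik^s$ is in turn equivalent to the rate $n^{-1/2-s/d}$ for the reduction error in any one $L^p$ norm, and hence in all of them. The same index $s$ determines the rates for derivatives and gives an error bound for regularized differentiation.

Some questions are not settled here. The inverse estimate is proved only for doubling $\varphi$, so it does not cover exponential norm functions. For unrestricted inner parameters, our upper and lower bounds differ by a logarithmic factor. Finally, the constants depend on $d$, and the pigeonhole argument does not provide an efficient algorithm for selecting the neurons.

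\appendix

\section{Proof of Lemma \ref{lem_chain}}\label{app_chain}

\begin{proof}[Proof of Lemma \ref{lem_chain}]
Let $H$ denote Shannon entropy with the natural logarithm. Let $Z$ be integer-valued with $\E|Z|\le\mu$, where $\mu>0$. Gibbs' inequality against the distribution proportional to $e^{-z|k|}$ on $\mathbb Z$ gives $H(Z)\le z\mu+\log(1+2/z)$ for every $z>0$. The choices $z=1/\mu$ and $z=\mu^{-1/2}$ yield
\begin{equation}\label{eq_entropy}
H(Z)\le\min\{1+\log(1+2\mu),\,3\sqrt\mu\}.
\end{equation}

Put $T_0=\{0\}$. For $l\ge1$, let $T_l$ be the set of centers of at most $K4^{ld}$ balls of radius $2^{-l}\sqrt n$ that cover $A$ and all meet $A$. For $t\in T_l$ choose $t^-\in T_{l-1}$ with $|t-t^-|\le3\cdot2^{-l}\sqrt n$. Choose $l_0\ge0$ with $N\le4^{l_0}<4N$, and put
\[
\Delta_l=\sqrt n\,2^{-l_0-|l-l_0|/2}.
\]
For uniform random signs $\epsilon$, let $Z_{l,t}$ be an integer nearest to $y=\epsilon\cdot(t-t^-)/\Delta_l$. Then $|Z_{l,t}|\le|2y|^q$ for every $q\ge1$, and Khintchine's inequality gives
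\[
\E|Z_{l,t}|\le C_q2^{q(l_0-l+|l-l_0|/2)}.
\]
Use \eqref{eq_entropy} with $q=1$ for $l\le l_0$, and with $q=12d$ for $l>l_0$. The family $Z=(Z_{l,t})$ is defined on a finite set, so it is determined by finitely many of its members. Subadditivity of entropy gives
\[
H(Z)\lesssim\sum_{l\le l_0}4^{ld}(1+l_0-l)+\sum_{l>l_0}4^{ld}2^{-3d(l-l_0)}\lesssim N^d.
\]

Since $\mathcal G$ has probability at least $\frac12$, the law of $Z$ conditioned on $\mathcal G$ has entropy at most $2H(Z)$. Its most likely value therefore has conditional probability at least $e^{-2H(Z)}$. Let $S\subset\mathcal G$ be the set on which this value is taken. Then $|S|\ge2^ne^{-CN^d}$.

For $\epsilon,\epsilon'\in S$ and $t\in T_l$, we have $|(\epsilon-\epsilon')\cdot(t-t^-)|\le\Delta_l$. Summing along the chain from $t$ to $0$ gives
\[
|(\epsilon-\epsilon')\cdot t|\le\sum_l\Delta_l\lesssim\sqrt{n/N}.
\]
Every $a\in A$ is a limit of such points $t$, which proves the lemma.
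\end{proof}

\section{Proof of Lemma \ref{lem_det}}\label{app_det}

\begin{proof}[Proof of Lemma \ref{lem_det}]
We may assume that $\lambda_{2n}>0$. Let $\phi_l$ be orthonormal eigenvectors, and define
\[
T:W^{m,1}(\Omega)\to\R^{2n},\qquad(Tf)_l=\lambda_l^{-1/2}\langle P\partial_1^mf,\phi_l\rangle.
\]
Then $\E[Tu\otimes Tu]$ is the identity matrix.

If $\|f\|_{W^{m,1}}\le1$, then $P\partial_1^mf$ is an absolutely convex combination of the $M$ cube indicators, each multiplied by $M$. These functions have $L^2$ norm $\sqrt M$. So $T$ maps the unit ball into the absolutely convex hull $\mathcal K$ of $M$ vectors of length at most $\Gamma:=(M/\lambda_{2n})^{1/2}$. By Carath\'eodory's theorem, the orthogonal projection of $\mathcal K$ onto a $k$-dimensional subspace is the union of the absolutely convex hulls of $k$ of the projected vectors. By Hadamard's inequality, its $k$-dimensional volume is at most
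\begin{equation}\label{eq_volume}
\binom Mk\frac{(2\Gamma)^k}{k!}\le\Big(\frac{2e^2M\Gamma}{k^2}\Big)^k.
\end{equation}

Let $u_1,\dots,u_{2n}$ be independent copies of $u$, and put $z_i=Tu_i$. For $I\subset\{1,\dots,2n\}$, let $D_I$ be the $|I|$-dimensional volume of the parallelepiped spanned by $(z_i)_{i\in I}$. Write $D$ for the volume belonging to the full index set. A $k\times k$ matrix with independent columns, each having the identity as second moment matrix, has expected squared determinant $k!$. The Cauchy--Binet formula therefore gives $\E D_I^2=\binom{2n}{|I|}|I|!$. Thus
\[
\E D^2=(2n)!,\qquad\E\sum_{|I|=n}D_I^2\le4^n\frac{(2n)!}{n!}.
\]
Comparing expectations, we can fix a realization with
\begin{equation}\label{eq_det}
2D^2\ge(2n)!+4^{-n}n!\sum_{|I|=n}D_I^2.
\end{equation}
The parallelepiped $\Pi=\{\sum_ia_iz_i:|a_i|\le\frac1{2n}\}$ has volume $n^{-2n}D$. Each of its points is the image under $T$ of a network built from $u_1,\dots,u_{2n}$ with cost at most one.

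Suppose first that $\varepsilon>e_n(W^{m,1})$. Then $2^n$ translates of $\varepsilon\mathcal K$ cover $\Pi$. By \eqref{eq_volume},
\[
n^{-2n}D\le2^n(C\varepsilon M\Gamma/n^2)^{2n}.
\]

Suppose next that $\varepsilon>E_n(W^{m,1})$. Then $\Pi$ is covered by the sets $\operatorname{span}\{z_i:i\in I\}+\varepsilon\mathcal K$ with $|I|=n$. One of them contains at least a fraction $4^{-n}$ of the volume of $\Pi$. Project onto the orthogonal complement of the corresponding span. The uniform distribution on $\Pi$ becomes the uniform distribution on an $n$-dimensional parallelepiped of volume $n^{-n}D/D_I$. By \eqref{eq_volume},
\[
(4n)^{-n}D/D_I\le(C\varepsilon M\Gamma/n^2)^n.
\]

By \eqref{eq_det}, both $D^{1/(2n)}$ and $(D/D_I)^{1/n}$ are at least $c\sqrt n$. In either case, taking roots gives $n^{-1/2}\le C\varepsilon M\Gamma/n^2$. This is the inequality $\sqrt{\lambda_{2n}}\le C(M/n)^{3/2}\varepsilon$, and the lemma follows.
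\end{proof}

\end{document}
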